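# Robustly Complete Learning-based Symbolic Abstractions and Their Memory Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic models of partially unknown control systems can be learned while the system is kept safe. For systems with Lipschitz nominal dynamics, an unknown term in a ball of a reproducing kernel Hilbert space, and bounded noise, Hashimoto, Saoud, Kishida, Ushio and Dimarogonas proved termination, soundness and safety of such a scheme, given an initial safety controller. In this paper, we obtain these guarantees together with *robust completeness*: if some causal controller enforces a specification with margin $\delta$ for all admissible dynamics, then a controller synthesized on our finite model enforces it too. In that case no initial safety controller is needed. The margin can be arbitrarily small compared with the noise, which may be adversarial. For the Gaussian kernel in dimension $n$, the model is revised $O(\delta^{-1-n/2})$ times, and safety and reach–avoid controllers need $O(\delta^{-n/2})$ bits. If $n\ge2$ and the noise bound is below the prior amplitude bound on the unknown term, both orders are optimal in the worst case. The first is optimal for models with $\delta$-tight uncertainty bounds, and the second for deterministic reach–avoid controllers and permissive safety controllers. Under the same conditions we give matching bounds, up to a constant factor in the margin, for every nonconstant continuously differentiable radial kernel.

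## 1 Introduction

Cyber-physical systems often have to meet logic specifications although part of their dynamics is unknown. Symbolic control handles such specifications by replacing the plant with a finite transition system, solving a game on it, and refining the winning strategy [2,3]. When the dynamics are unknown, the finite system must be built from data [4]. If the data come from the running plant, they must also be collected safely.

Hashimoto et al. [1] studied this problem for $x_{t+1}=f(x_t,u_t)+d(x_t)+v_t$. Here $f$ is known and Lipschitz, $d$ lies in a known ball of a reproducing kernel Hilbert space (RKHS), and $v_t$ is bounded. Their main theorem [1, Theorem 1] assumes that a safety controller is available from the start. It concludes that learning terminates, that each learned model is alternatingly simulated by the plant, and that exploration is safe. It does not say that the learned model is good enough for any task. Indeed, the computed invariant set can stay empty forever on a plant whose safety follows from the prior knowledge alone (Section 6).

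In this paper, we strengthen that theorem for the same class of systems, using a different learning algorithm. We compress the data into an integer array, called a *summary*, and make the summary part of the symbolic state. The synthesized controller can then rely on what it will learn later. Theorem 1 retains the three guarantees above and adds the following.

- **Completeness.** The symbolic controller takes over no later than the first time at which *any* causal controller could enforce the specification with margin $\delta$. If that time is zero, the initial safety controller is not needed.
- **Explicit bounds.** The number of model revisions and the size of the summary are bounded in terms of the second-order smoothness of the kernel, uniformly in time.

Theorem 2 gives matching lower bounds for nonconstant radial kernels, when $n\ge2$ and the noise bound is below the prior amplitude bound on $d$. They apply to deterministic reach–avoid controllers, to permissive safety controllers and to tight uncertainty bounds. For the Gaussian kernel the worst-case memory is $\Theta(\delta^{-n/2})$ bits. By contrast, a $\delta$-accurate description of $d$ takes only polylogarithmically many bits [5]. What is expensive to store is the set of functions that the data have not excluded, and smoothness beyond two derivatives does not reduce the order of this cost.

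*(Related works):* For known dynamics, Liu [6] showed that finite abstractions are complete up to a small extra disturbance, and we use his kind of margin. Saoud et al. [7] construct complete pairs of abstractions for monotone systems, also from sampled data. Sağlam et al. [8] update a game abstraction and its solution as samples arrive. These works do not compare against controllers that learn during operation.

The closest work is that of Sadraddini and Belta [9]. They add the set of unfalsified parameters to the state, as in the subset construction for games of incomplete information [10], and we take this idea from them. Their method is complete for finite systems. For infinite systems it is only shown to be sound, and its state contains a subset of a partition of the parameter space. Approximate information states [11] give a general framework for bounding losses in worst-case cost. Our contribution is a complete construction for continuous states and infinite-dimensional uncertainty, together with the bounds on its size.

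Among safe learning methods, Prajapat et al. [12] guarantee exploration of a connected set of finite-horizon safe policies with high probability. They assume bounded sub-Gaussian noise and a known invariant set with a controllability property, and their tolerance is bounded below in proportion to the noise. Their method is far cheaper to run than ours and allows input-dependent uncertainty. Ho et al. [13] allow adversarial noise, but permit finitely many violations. Optimal kernel bounds under bounded noise are computed from the full data set in [14,15], and online data selection for set-membership identification is studied in [16].

Our summary adapts Dudley's approximation of convex sets [17], which also underlies geometric coresets [18]. The count of summaries is a discrete analogue of Bronshtein's entropy bound [19]. The memory lower bound is related to finding duplicates in a stream [20].

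*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the infinity norm, and $x^{(i)}$ for the $i$-th coordinate of $x$. Let $\mathbf e=(1,0,\dots,0)$. The set $\mathsf{Int}_\varepsilon(\mathcal X)$ consists of the points whose closed $\varepsilon$-ball in $\|\cdot\|$ lies in $\mathcal X$. Two sequences are *$\varepsilon$-close* if they differ by at most $\varepsilon$ in $\|\cdot\|$ at every time. Logarithms have base 2.

## 2 Preliminaries

In this section we collect the facts about kernels and transition systems that are used later.

### 2.1 Reproducing kernel Hilbert spaces

Let $\mathsf k$ be a positive semidefinite kernel with RKHS $\mathcal H_{\mathsf k}$ and norm $\|\cdot\|_{\mathsf k}$. The reproducing property gives

$$\sup_{\|g\|_{\mathsf k}\le B}\Big|\sum_j a_jg(x_j)\Big|=B\Big(\sum_{j,l}a_ja_l\,\mathsf k(x_j,x_l)\Big)^{1/2}.\tag{1}$$

Closed balls of $\mathcal H_{\mathsf k}$ are weakly compact, and point evaluations are weakly continuous. If $\mathsf k(x,x')=\langle\Phi(x),\Phi(x')\rangle$ in some Hilbert space, then $x\mapsto\langle w,\Phi(x)\rangle$ belongs to $\mathcal H_{\mathsf k}$, with norm at most that of $w$.

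### 2.2 Transition system, alternating simulation relation

A *transition system* $S=(X,x_0,U,G)$ has a state set $X$, an initial state $x_0$, an input set $U$ and a map $G:X\times U\to2^X$.

**Definition 1 ($\varepsilon$-ASR [1,3]).** Let $S_a,S_b$ be transition systems with states in $\mathbb R^n$. A relation $R\subseteq X_a\times X_b$ is an *$\varepsilon$-approximate alternating simulation relation* from $S_a$ to $S_b$ if:

- (C.1) the initial states are related;
- (C.2) related states satisfy $\|x_a-x_b\|\le\varepsilon$;
- (C.3) whenever $(x_a,x_b)\in R$ and $G_a(x_a,u_a)\ne\varnothing$, there is $u_b$ such that $G_b(x_b,u_b)$ is nonempty and each of its elements is related to an element of $G_a(x_a,u_a)$.

## 3 Problem formulation

In this section we specify the plant and the controllers with which our algorithm is compared.

### 3.1 System description

We consider

$$x_{t+1}=f(x_t,u_t)+d^*(x_t)+v_t,\qquad x_0=\bar x,\quad u_t\in\mathcal U,\quad\|v_t\|\le\sigma,\tag{2}$$

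where $x_t\in\mathbb R^n$ is measured, $\mathcal U$ is compact and $\sigma>0$. The safe set $\mathcal X$ is compact and contains $\bar x$. The following assumptions are those of [1].

**Assumption 1.** The known map $f$ satisfies $\|f(x,u)-f(x',u)\|\le L_f\|x-x'\|$ for all $x,x',u$.

**Assumption 2.** For known continuously differentiable kernels $\mathsf k_i$ and known bounds $B_i$, the unknown function $d^*$ belongs to

$$\mathcal F=\{d=(d_1,\dots,d_n):\ \|d_i\|_{\mathsf k_i}\le B_i\text{ for all }i\}.$$

Let $S$ be the transition system of (2) on $\mathbb R^n$. For a history $H_t=(x_0,u_0,\dots,u_{t-1},x_t)$ and $r\ge0$, put

$$\mathcal F_r(H_t)=\{d\in\mathcal F:\ \|x_{j+1}-f(x_j,u_j)-d(x_j)\|\le r\text{ for all }j<t\}.$$

Thus $\mathcal F_\sigma(H_t)$ is exactly the set of functions that the data have not excluded.

### 3.2 Specifications and controllers

A *specification* is any set $\Psi$ of infinite sequences in $\mathcal X$. The *safety* specification $\Psi_S$ consists of all such sequences. A *reach–avoid* specification consists of those that visit a given set $\mathcal T\subseteq\mathcal X$.

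A *controller* is an arbitrary map $C$ from finite state sequences to $\mathcal U$. This includes every deterministic learning algorithm.

**Definition 2.** A controller $C$ *enforces $\Psi$ with margin $\delta\ge0$ after $H_t$* if the following holds. For every $d\in\mathcal F_{\sigma+\delta}(H_t)$ and every sequence $\xi$ with $\xi_0=x_t$ and

$$\|\xi_{j+1}-f(\xi_j,C(\xi_0,\dots,\xi_j))-d(\xi_j)\|\le\sigma+\delta\qquad(j\ge0),$$

all sequences that are $\delta$-close to $\xi$ belong to $\Psi$. When no history is mentioned, $t=0$ and $d$ ranges over $\mathcal F$.

**Definition 3.** A *finite-memory controller* consists of a finite set $\mathcal N$, an element $\zeta_0\in\mathcal N$, and arbitrary maps $\alpha,\beta$ that act by

$$u_t\in\alpha(\zeta_t,x_t)\ne\varnothing,\qquad\zeta_{t+1}=\beta(\zeta_t,x_t,u_t).$$

It uses $\log|\mathcal N|$ bits. It is *deterministic* if $\alpha$ is single-valued. It is a *safety controller* if its trajectories stay in $\mathcal X$ for all $d^*\in\mathcal F$, all admissible noise and all permitted inputs.

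A safety controller is *$\delta$-permissive* if, for each history $H_t$ that it can generate and each $C$ enforcing $\Psi_S$ with margin $\delta$ after $H_t$, it permits some $u$ with $\|f(x_t,u)-f(x_t,C(x_t))\|\le\delta$.

Permissiveness matters for exploration, since exploring inputs are selected among the permitted ones.

### 3.3 The goal of this paper and overview of the approach

We seek a finite model on which synthesis succeeds whenever Definition 2 can be met, and we want this model to be as small as possible. Section 4 approximates $\mathcal F_\sigma(H_t)$ by a summary whose error does not accumulate over time, and then defines a game on states and summaries. Section 5 gives the overall algorithm, the main theorem and the lower bounds.

## 4 Constructing symbolic models with data summaries

Fix $\rho\ge1$ with $\mathcal X\subseteq[-\rho+1,\rho-1]^n$, and put $Q_j=[-\rho-j,\rho+j]^n$. Fix $A>0$ with $B_i\sqrt{\mathsf k_i(x,x)}\le A$ on $Q_2$ for all $i$. Then $\|d(x)\|\le A$ on $Q_2$ for all $d\in\mathcal F$. For $\varepsilon,h\in(0,1]$, let

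$$\omega_1(\varepsilon)=\sup\{\|d(x)-d(x')\|:\ d\in\mathcal F,\ x,x'\in Q_1,\ \|x-x'\|\le\varepsilon\},$$

$$\omega_2(h)=\sup\{\|d(x+e)-2d(x)+d(x-e)\|:\ d\in\mathcal F,\ x\in Q_1,\ |e|\le h\}.$$

Both moduli are determined by the kernels through (1). Since the kernels are continuously differentiable, (1) gives $\omega_1(\varepsilon)=O(\sqrt\varepsilon)$ and $\omega_2(h)=O(\sqrt h)$.

Fix a smooth even probability density $\varphi$ supported in the Euclidean unit ball, and let $c_n=\max\{1,\int\|\nabla^2\varphi\|_{\rm op}\}$. The design parameter is $h\in(0,1]$. It determines

$$\tau=\tau(h)=\max\{c_n\omega_2(h),\,2Ah^2\},\qquad\kappa=\frac{\tau}{h^2},\qquad\gamma=\Big(1+\frac n2\Big)\tau,\qquad\delta=\gamma+4\tau.\tag{3}$$

Note that $\delta\to0$ as $h\to0$, whatever the value of $\sigma$. Choose the precision $\varepsilon\in(0,1]$ such that

$$(1+L_f)\varepsilon+\omega_1(\varepsilon)\le\tau.\tag{4}$$

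A small constant multiple of $h^4$ satisfies (4), and we make this choice when counting bits.

We use two finite grids: $Z=h\mathbb Z^n\cap Q_1$, and the set $P\subseteq Q_0$ of points of $\varepsilon\mathbb Z^n$ within $\varepsilon$ of $\mathcal X$ in $\|\cdot\|$.

### 4.1 Learning $d$ with a summary

The following lemma says that every point of the graph of an admissible function is almost touched by a paraboloid centred on $Z$.

**Lemma 1.** *Let $d\in\mathcal F$, $g=\pm d_i$ and $x\in Q_0$. There is $z\in Z$ such that*

$$g(x)+\kappa|x-z|^2\le g(x')+\kappa|x'-z|^2+\gamma\qquad\text{for all }x'\in Q_1.$$

The proof is in Appendix A. The lemma suggests storing one height for each paraboloid.

A *sample* is a pair $(p,y)\in P\times\mathbb R^n$ with $\|y\|\le A+\sigma+\tau$. For a finite list $\mathcal D$ of samples, an index $i$ and a sign $s\in\{-1,1\}$, define

$$M_{i,s}(z)=\min\Big\{A,\ \min_{(p,y)\in\mathcal D}\big(sy^{(i)}+\sigma+\tau+\kappa|p-z|^2\big)\Big\}.\tag{5}$$

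The *summary* of $\mathcal D$ is the integer array $m_{i,s,z}=\lceil M_{i,s}(z)/\tau\rceil$, $z\in Z$. Let $\mathcal M$ be the set of all summaries. Rounding commutes with minima, so appending a sample $(p,y)$ replaces $m$ by

$$\mathsf{Upd}(m,p,y)_{i,s,z}=\min\Big\{m_{i,s,z},\ \big\lceil(sy^{(i)}+\sigma+\tau+\kappa|p-z|^2)/\tau\big\rceil\Big\}.$$

The samples themselves can therefore be discarded. A summary represents the set

$$\mathcal V(m)=\Big\{d\in\mathcal F:\ sd_i(p)\le\gamma+\max_{z\in Z}\big(\tau m_{i,s,z}-\kappa|p-z|^2\big)\ \text{ for all }p\in P,\ i,\ s\Big\}.$$

We say that $d$ *fits $\mathcal D$ within $r$* if $\|y-d(p)\|\le r$ for all $(p,y)\in\mathcal D$.

**Lemma 2.** *Let $m$ be the summary of $\mathcal D$. Every $d\in\mathcal F$ that fits $\mathcal D$ within $\sigma+\tau$ belongs to $\mathcal V(m)$. Every $d\in\mathcal V(m)$ fits $\mathcal D$ within $\sigma+\delta-2\tau$.*

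*Proof.* Let $d\in\mathcal F$ fit $\mathcal D$ within $\sigma+\tau$. Fix $p\in P$, $i$ and $s$, and take $z$ from Lemma 1 for $g=sd_i$ and $x=p$. Apply that lemma with $x'=z$, where $g(z)\le A$, and with $x'$ equal to each sample location. This gives

$$sd_i(p)+\kappa|p-z|^2-\gamma\le M_{i,s}(z)\le\tau m_{i,s,z}.$$

Hence $d\in\mathcal V(m)$.

Conversely, let $d\in\mathcal V(m)$ and $(p,y)\in\mathcal D$. By (5), $\tau m_{i,s,z}-\kappa|p-z|^2\le sy^{(i)}+\sigma+2\tau$ for every $z\in Z$. Thus $s(d_i(p)-y^{(i)})\le\sigma+\gamma+2\tau=\sigma+\delta-2\tau$ for both signs. ∎

**Lemma 3.** *We have $\log|\mathcal M|\le C_1h^{-n}$, where $C_1$ depends only on $n$ and $\rho$. Along any sequence of samples, the summary changes at most*

$$K=2n|Z|\,(2A/\tau+1)=O(h^{-n}/\delta)$$

*times.*

The proof is in Appendix B.

### 4.2 Constructing symbolic models from the summary

Let $[x]$ be a nearest point of $\varepsilon\mathbb Z^n$ to $x$. Suppose that $x,p\in Q_1$, $\|x-p\|\le\varepsilon$ and $\|x'-p'\|\le\varepsilon$. Then (4) gives, for all $u\in\mathcal U$ and $d\in\mathcal F$,

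$$\big\|\big(x'-f(x,u)-d(x)\big)-\big(p'-f(p,u)-d(p)\big)\big\|\le\tau.\tag{6}$$

For a history $H_t$ of (2) that lies in $\mathcal X$, put $p_j=[x_j]$ and $y_j=p_{j+1}-f(p_j,u_j)$. By (6), $\|y_j-d^*(p_j)\|\le\sigma+\tau$, so $(p_j,y_j)$ is a sample. Let $m_t$ be the summary of these samples for $j<t$. Lemma 2 and (6) yield

$$d^*\in\mathcal F_\sigma(H_t)\subseteq\mathcal V(m_t)\subseteq\mathcal F_{\sigma+\delta}(H_t).\tag{7}$$

Next, choose a nonempty finite set $\mathcal U_{\mathsf q}\subseteq\mathcal U$ such that, for all $p\in P$ and $u\in\mathcal U$,

$$\|f(p,u)\|\le\rho+A+\tau\ \Longrightarrow\ \|f(p,u')-f(p,u)\|\le\tau\ \text{ for some }u'\in\mathcal U_{\mathsf q}.\tag{8}$$

To obtain such a set, divide the cube of radius $\rho+A+\tau$ into cells of side at most $\tau$. For each $p$, pick one input for every cell that $f(p,\cdot)$ meets. Then $\log|P|$ and $\log|\mathcal U_{\mathsf q}|$ are $O(\log(2/h))$.

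**Definition 4.** The *symbolic model* of $m\in\mathcal M$ is $S_m=(\varepsilon\mathbb Z^n,[\bar x],\mathcal U_{\mathsf q},G_m)$, where

$$G_m(p,u)=\{p'\in\varepsilon\mathbb Z^n:\ \|p'-f(p,u)-d(p)\|\le\sigma+\tau\text{ for some }d\in\mathcal V(m)\}$$

for $p\in P$, and $G_m(p,u)=\varnothing$ otherwise.

The model has finitely many transitions. Since $\mathcal V(m)$ is a product of convex sets, $G_m(p,u)$ consists of the lattice points of a box. The box is determined by the extreme values of $d_i(p)$ over $\mathcal V(m)$. As in [14], these are values of finite convex programs, because $d_i$ may be projected onto the span of $\{\mathsf k_i(p',\cdot):p'\in P\}$.

**Proposition 1.** *If $d^*\in\mathcal V(m)$, then $R(\varepsilon)=\{(p,x)\in\varepsilon\mathbb Z^n\times\mathbb R^n:\|p-x\|\le\varepsilon\}$ is an $\varepsilon$-ASR from $S_m$ to $S$.*

*Proof.* Conditions (C.1) and (C.2) hold by construction. Let $(p,x)\in R(\varepsilon)$ and $G_m(p,u)\neq\varnothing$, so that $p\in P$ and $x\in Q_1$. If $x'$ is a successor of $x$ under the same input $u$, then (6) with $d=d^*$ gives $[x']\in G_m(p,u)$. This proves (C.3). ∎

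### 4.3 Synthesizing a controller

Consider the following game. At a position $(p,m)$, the controller chooses $u\in\mathcal U_{\mathsf q}$ and the opponent chooses $p'\in G_m(p,u)$. The next position is

$$\big(p',\ \mathsf{Upd}(m,p,p'-f(p,u))\big).$$

By Definition 4, the appended pair is a sample. If the opponent has no move, the play stops. A strategy *wins* from a position if:

- (W.1) the lattice point of every position reached, including the first, lies in $\mathsf{Int}_\varepsilon(\mathcal X)$;
- (W.2) for every infinite play, all sequences $\varepsilon$-close to its sequence of lattice points belong to $\Psi$.

Let $\mathcal W$ be the set of positions from which some strategy wins.

For $\Psi_S$, (W.2) follows from (W.1), and $\mathcal W$ is the usual greatest fixed point of a finite safety game [2]. We then let $C_S(p,m)$ be the set of inputs all of whose successor positions lie in $\mathcal W$. Every selection from $C_S$ wins from $\mathcal W$, and $C_S$ contains the first move of every winning strategy.

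For a reach–avoid specification, (W.2) asks for a visit to $\mathsf{Int}_\varepsilon(\mathcal T)$. The standard fixed-point algorithms then give a strategy that depends only on the position and on one bit recording this visit.

The next result holds for every $\Psi$, although $\mathcal W$ need not be computable for an arbitrary set $\Psi$.

**Proposition 2.** *Let $H_t$ be a history of (2) in $\mathcal X$, and let $C$ enforce $\Psi$ with margin $\delta$ after $H_t$. Then $(p_t,m_t)\in\mathcal W$. Moreover, the first move $u$ of some winning strategy satisfies $\|f(x_t,u)-f(x_t,C(x_t))\|\le\delta$.*

*Proof.* Consider a play from $(p_t,m_t)$ with lattice points $q_0=p_t,q_1,\dots,q_j$. Put $\xi_0=x_t$, $\xi_l=q_l$ for $l\ge1$, and $\tilde u_l=C(\xi_0,\dots,\xi_l)$. Define

$$E_j=\{d\in\mathcal F_{\sigma+\delta}(H_t):\ \|\xi_{l+1}-f(\xi_l,\tilde u_l)-d(\xi_l)\|\le\sigma+\delta\text{ for all }l<j\}.$$

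We construct the strategy by induction on $j$, maintaining $E_j\ne\varnothing$. Initially $d^*\in E_0$.

Let $d\in E_j$, and continue $\xi_0,\dots,\xi_j$ under $C$ with this $d$ and zero noise. Definition 2 applies to the resulting sequence. It gives $\xi_j\in\mathsf{Int}_\delta(\mathcal X)$, and hence $q_j\in\mathsf{Int}_\varepsilon(\mathcal X)$, because $2\varepsilon\le\delta$. It also gives $f(\xi_j,\tilde u_j)+d(\xi_j)\in\mathcal X$, so $\|f(q_j,\tilde u_j)\|\le\rho+A+\tau$. By (8), the strategy can play $u'_j\in\mathcal U_{\mathsf q}$ with

$$\|f(q_j,u'_j)-f(q_j,\tilde u_j)\|\le\tau.\tag{9}$$

Let $q_{j+1}$ be any reply, and let $d'$ be a function that witnesses it in Definition 4. Then $d'$ fits the new sample within $\sigma+\tau$. By Lemma 2, it fits all earlier samples, from both the history and the play, within $\sigma+\delta-2\tau$. For the samples of the history, (6) now gives $d'\in\mathcal F_{\sigma+\delta}(H_t)$. For those of the play, replacing $u'_l$ by $\tilde u_l$ costs at most $\tau$ by (9), and replacing $q_0$ by $\xi_0$ costs at most $\tau$ by (6). Hence $d'\in E_{j+1}$. This completes the induction and proves (W.1).

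Along an infinite play, the sets $E_j$ are nested, nonempty and weakly closed in the weakly compact set $\mathcal F$. A single function therefore belongs to all of them, and Definition 2 applies to the whole sequence $\xi$. A sequence that is $\varepsilon$-close to $(q_j)$ is $\delta$-close to $\xi$, which proves (W.2).

Finally, (9) with $j=0$ and Assumption 1 give $\|f(x_t,u'_0)-f(x_t,\tilde u_0)\|\le\tau+2L_f\varepsilon\le\delta$. ∎

## 5 Learning-based complete symbolic abstractions

In this section we present the overall algorithm. The third assumption of [1] is optional here.

**Assumption 3.** A known state feedback $C_{\rm init}:\mathcal X\to2^{\mathcal U}$ keeps all trajectories of the true system (2) in $\mathcal X$.

> **Algorithm 1.**
>
> 1. Determine $\mathcal W$. Let $m_0$ be the summary of the empty list.
> 2. At each time $t$, measure $x_t$ and set $p_t=[x_t]$. If $t\ge1$, set $m_t=\mathsf{Upd}(m_{t-1},p_{t-1},p_t-f(p_{t-1},u_{t-1}))$. The current symbolic model is $S_{m_t}$.
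> 3. Let $t^*\le\infty$ be the first time at which $(p_t,m_t)\in\mathcal W$. Before $t^*$, apply $u_t\in C_{\rm init}(x_t)$. From $t^*$ on, follow a winning strategy. For $\Psi_S$, any $u_t\in C_S(p_t,m_t)$ may be used.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\Psi$ be a specification, and let $h\in(0,1]$, with $\delta$ and $\varepsilon$ as in (3) and (4). Suppose that either (a) some controller enforces $\Psi$ with margin $\delta$, or (b) Assumption 3 holds. Then Algorithm 1 has the following properties for every admissible noise sequence.*

1. *(Termination of learning.) The symbolic model is revised at most $K=O(h^{-n}/\delta)$ times.*
2. *(Soundness and tightness.) For every $t$, $R(\varepsilon)$ is an $\varepsilon$-ASR from $S_{m_t}$ to $S$, and (7) holds.*
3. *(Safe exploration.) We have $x_t\in\mathcal X$ for all $t$. If $t^*<\infty$, then $(x_{t^*},x_{t^*+1},\dots)\in\Psi$.*
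4. *(Completeness.) If some controller enforces $\Psi$ with margin $\delta$ after $H_t$, then $t^*\le t$. In case (a), $t^*=0$ and $C_{\rm init}$ is not used.*
5. *(Memory.) In case (a), a reach–avoid specification is enforced with margin $0$ by a deterministic controller with $O(h^{-n})$ bits. If instead $\Psi=\Psi_S$, then $C_S$ is a $\delta$-permissive safety controller with $O(h^{-n})$ bits.*

*Proof.* In case (a), Proposition 2 gives $t^*=0$. In case (b), Assumption 3 keeps the state in $\mathcal X$ up to and including time $t^*$.

Let $t\ge t^*$. Suppose that $H_t$ lies in $\mathcal X$ and that the positions since $t^*$ form a play of the winning strategy. By (7) and (6), $p_{t+1}\in G_{m_t}(p_t,u_t)$, so $(p_{t+1},m_{t+1})$ extends this play. By (W.1), $x_{t+1}\in\mathcal X$. By induction, the trajectory stays in $\mathcal X$ and generates an infinite play. Condition (W.2) then gives item 3.

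Since the trajectory stays in $\mathcal X$, item 1 follows from Lemma 3. Item 2 follows from (7) and Proposition 1, and item 4 from Proposition 2.

For item 5, it suffices to store $m_{t-1}$, $p_{t-1}$, $u_{t-1}$ and the bit that records a visit to the target. By Lemma 3, this takes $O(h^{-n})+O(\log(2/h))=O(h^{-n})$ bits. The resulting controller does not depend on $d^*$, so item 3 holds for all $d^*\in\mathcal F$. Permissiveness is the last statement of Proposition 2. ∎

**Remark 1.** If data are collected in batches, as in [1], then by item 1 one of the first $K+1$ batches leaves the model unchanged. The controller must still update the summary afterwards, since the noise may reveal information at any time.

For safety, condition (a) is necessary as well as sufficient, apart from a single noise level.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\bar x$ be an interior point of $\mathcal X$. Let $\sigma^*$ be the supremum of the noise bounds under which some controller is safe for all $d^*\in\mathcal F$. If $\sigma<\sigma^*$, then Algorithm 1 with $\Psi_S$ has $t^*=0$ for all sufficiently small $h$.*

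*Proof.* Take a controller that is safe under a noise bound $\sigma'>\sigma$. Let $h$ be so small that $\sigma+2\delta\le\sigma'$ and $\bar x\in\mathsf{Int}_\delta(\mathcal X)$. For $\xi$ as in Definition 2 and $j\ge1$, every point within $\delta$ of $\xi_j$ can be reached by changing the last noise value by at most $\delta$. Such a point therefore lies in $\mathcal X$, and (a) holds. ∎

### 5.1 Limits to efficient implementation

We now show that items 1 and 5 cannot be improved in general.

**Assumption 4.** We have $n\ge2$ and $B_i=B>\sigma$ for all $i$. All $\mathsf k_i$ equal one nonconstant, continuously differentiable kernel $\mathsf k$ that depends only on $|x-x'|$ and satisfies $\mathsf k(x,x)=1$.

We take $A=B$, so that $\tau(h)$ does not depend on $\rho$. The condition $B>\sigma$ means that the noise cannot mask every admissible function. The following lemma provides admissible functions with a narrow peak.

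**Lemma 4.** *Under Assumption 4, there is $c_0>0$ with the following property. For all $h\in(0,1]$, $a\in[\sigma/2,(\sigma+B)/2]$ and $x^\circ\in\mathbb R^n$, some $g$ with $\|g\|_{\mathsf k}\le B$ satisfies*

$$g(x^\circ)=a,\qquad|g(x)|\le a-c_0\tau(h)\quad\text{whenever }|x-x^\circ|\ge h.$$

The proof is in Appendix C. Put $\lambda=c_0\tau(h)/5$, which is a constant multiple of $\delta$. The case $a=\sigma/2$ of the lemma shows that $\lambda\le\sigma/10$.

A rule that assigns a function $r_H:\mathcal X\to\mathbb R$ to each history $H$ is a *$\lambda$-tight bound* if

$$\max_{d\in\mathcal F_\sigma(H)}d_1(x)\le r_H(x)\le\lambda+\max_{d\in\mathcal F_{\sigma+\lambda}(H)}d_1(x)\qquad(x\in\mathcal X).$$

By (7), the bound $\max_{d\in\mathcal V(m_t)}d_1(x)$ behind our symbolic model is $\delta$-tight.

**Theorem 2.** *Under Assumption 4, there is $c>0$ such that the following holds for all sufficiently small $h$, on plants with $L_f\le1$ and $\mathcal X\subseteq[-23B,23B]^n$.*

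1. *On some plant, a reach–avoid specification can be enforced with margin $\lambda$, but every deterministic finite-memory controller that enforces it, even with margin $0$, uses at least $ch^{-n}$ bits.*
2. *On the same plant, every $\lambda$-permissive safety controller uses at least $ch^{-n}$ bits.*
3. *Along some trajectory of some plant, every $\lambda$-tight bound changes at least $ch^{-n}/\lambda$ times.*

*Proof.* Take $h$ so small that $h\le\sigma/4$ and $\sigma+5\lambda\le(\sigma+B)/2$. Let $\ell$ be the largest multiple of 4 with $\ell\le\sigma/h$, and put $\Lambda=\{0,h,\dots,(\ell-1)h\}$.

*Step 1: the plant.* Let $\mathcal U=\{0,1\}\times[-3B,3B]^n$, and let $\mathrm{sat}$ be the projection onto $[0,\sigma]$. Define

$$f(x,(0,w))=\mathrm{sat}(x^{(2)})\,\mathbf e,\qquad f(x,(1,w))=20B\mathbf e-w.$$

We call these inputs *waiting* and *committing*, respectively. Set

$$\mathcal X_0=[-5B,5B]^n,\qquad\mathcal T=20B\mathbf e+[-2\sigma-4\lambda,2\sigma+4\lambda]^n,\qquad\mathcal X=\mathcal X_0\cup\mathcal T,\qquad\bar x=-\sigma\mathbf e.$$

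Under noise of size at most $\sigma+\lambda$, waiting always leads into $\mathsf{Int}_\lambda(\mathcal X_0)$, and committing never leads into $\mathcal X_0$. The sets $\mathcal X_0$ and $\mathcal T$ are disjoint.

Choose $r>0$ such that $\|d(x)-d(x')\|\le\lambda$ whenever $d\in\mathcal F$ and $\|x-x'\|\le r$. Consider the controller that waits until $\|x_t-x_j\|\le r$ for some $j<t$. This happens eventually, since $\mathcal X_0$ is compact. It then commits with $w=x_{j+1}-f(x_j,u_j)$, and waits forever after. We have $\|w\|\le3B$ and

$$\|x_{t+1}-20B\mathbf e\|=\|d(x_t)-d(x_j)+v_t-v_j\|\le2\sigma+3\lambda.\tag{10}$$

Hence this controller enforces the reach–avoid specification with target $\mathcal T$ with margin $\lambda$.

*Step 2: committing at a new point is unsafe.* Fix a deterministic finite-memory controller that enforces the specification with margin $0$. Regard each $x\in\Lambda^n$ as a directed edge from $x^{(1)}$ to $x^{(2)}$ in a multigraph with vertex set $\Lambda$. There are $N=\ell^n$ edges. Each vertex has $D=\ell^{n-1}$ outgoing edges, of which $D/\ell$ lead to any given vertex.

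For every walk $x_1,\dots,x_j$ from the vertex $0$, the sequence $\bar x,x_1,\dots,x_j$ is a trajectory under waiting inputs, with $d^*=0$ and $v_t^{(1)}=0$. Call the walk *idle* if the controller indeed waits at all of $\bar x,x_1,\dots,x_j$.

We claim that an idle walk stays idle when it is extended by an edge $x$ that it has not used. Take $g$ from Lemma 4 with $x^\circ=x$ and $a=\sigma+5\lambda$. All earlier states are at distance at least $h$ from $x$, so $|g|\le\sigma$ at each of them. Thus both $g\mathbf e$ and $-g\mathbf e$ are consistent with the history. If the controller commits with $w$ at $x$, the next first coordinate can equal either of the values $20B-w^{(1)}\pm(2\sigma+5\lambda)$. They differ by more than the side of $\mathcal T$, so one outcome is unsafe. This proves the claim. The same argument at $\bar x$ shows that the empty walk is idle.

*Step 3: what a memory state certifies.* The *configuration* of an idle walk is the pair $(\zeta,b)$, where $\zeta$ is the memory state after reading $\bar x$ and the walk, and $b$ is the end vertex. For each configuration that occurs, let $\mathcal E(\zeta,b)$ be the set of edges common to all idle walks with that configuration.

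Let $x\notin\mathcal E(\zeta,b)$ be an edge leaving $b$. Some idle walk with configuration $(\zeta,b)$ avoids $x$, so by Step 2 the input $\alpha(\zeta,x)$ is a waiting input. Consequently *every* idle walk with this configuration stays idle when extended by $x$. All these extensions have the same configuration $(\zeta',b')$, and therefore

$$\mathcal E(\zeta',b')\subseteq\mathcal E(\zeta,b)\cup\{x\}.\tag{11}$$

*Step 4: a small memory waits forever.* Suppose that $|\mathcal N|\ell<2^{N/16}$. Form a set $\Gamma$ by choosing $D/2$ outgoing edges at each vertex, uniformly and independently. A fixed set of $j$ edges lies in $\Gamma$ with probability at most $2^{-j}$. There are at most $|\mathcal N|\ell$ configurations. By the union bound, we can fix $\Gamma$ so that it contains no set $\mathcal E(\zeta,b)$ of size $N/16$ or more.

We construct an infinite idle walk in $\Gamma$. Let $\mathcal E$ be the set belonging to the current configuration. It is contained in the current walk, hence in $\Gamma$, so $|\mathcal E|<N/16$. We maintain the invariant that at most $D/4$ edges of $\mathcal E$ leave the current vertex. It holds initially, because $\mathcal E=\varnothing$.

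Call a vertex *heavy* if at least $D/4$ edges of $\mathcal E$ leave it. There are fewer than $\ell/4$ heavy vertices, so fewer than $D/4$ edges lead from the current vertex to a heavy one. Among the $D/2$ outgoing edges in $\Gamma$, one therefore lies outside $\mathcal E$ and ends at a vertex that is not heavy. Append this edge. The walk stays idle by Step 3. The invariant persists by (11), since $D/4$ is an integer.

The resulting trajectory never reaches $\mathcal T$, a contradiction. Hence $\log|\mathcal N|\ge\ell^n/16-\log\ell$, which proves item 1.

*Step 5: permissive safety controllers.* Given a $\lambda$-permissive safety controller, select a committing input whenever one is permitted, and a permitted waiting input otherwise. This gives a safe deterministic controller with the same memory.

Suppose that it waits forever on some trajectory. Then $\|x_t-x_j\|\le r$ for some $j<t$. The estimate (10) holds for every $d\in\mathcal F_{\sigma+\lambda}(H_t)$, so committing as in Step 1 and then waiting enforces $\Psi_S$ with margin $\lambda$ after $H_t$. The values of $f$ under waiting and committing differ by more than $\lambda$. Hence a committing input is permitted at time $t$, a contradiction.

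The controller therefore commits, and by safety it enters $\mathcal T$. Item 2 now follows from item 1.

*Step 6: revisions.* Take $f(x,u)=u$, $\mathcal U=[-2\sigma,2\sigma]^n$, $\mathcal X=\mathcal X_0$, $\bar x=0$ and $d^*=0$. Put $a_j=\sigma-3\lambda j$ for $0\le j\le J=\lfloor\sigma/(6\lambda)\rfloor$, so that $a_j\ge\sigma/2$. In round $j$, let the noise equal $(a_j-\sigma)\mathbf e$, and choose the inputs so that the state visits each point of $\Lambda^n$ once. A visit to $x$ in round $j$ yields the constraint $a_j-2\sigma\le d_1(x)\le a_j$.

Suppose that $x_t=x^\circ$ in round $j\ge1$, and take $g$ from Lemma 4 with $a=a_{j-1}$. At the other points of $\Lambda^n$ we have $|g|\le a_j$. Hence $g\mathbf e\in\mathcal F_\sigma(H_t)$, and $r_{H_t}(x^\circ)\ge a_{j-1}$. On the other hand, $r_{H_{t+1}}(x^\circ)\le a_j+2\lambda<a_{j-1}$. The bound thus changes at least $J\ell^n$ times, which proves item 3. ∎

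**Corollary 2.** *Let Assumption 4 hold, fix $n,\mathsf k,B,\sigma$, and consider plants with $L_f\le1$ and $\mathcal X\subseteq[-23B,23B]^n$. As $\delta\to0$, the worst-case number of bits needed by a deterministic controller to enforce a reach–avoid specification that is enforceable with margin $\delta$ is $\Theta(\mathsf m(\delta))$, with $\mathsf m$ as below. The same order holds for $\delta$-permissive safety controllers on plants where $\Psi_S$ is enforceable with margin $\delta$. The worst-case number of revisions needed by a $\delta$-tight bound along trajectories in $\mathcal X$ is $\Theta(\mathsf m(\delta)/\delta)$.*

| Kernel | Order of $\tau(h)$ | $\mathsf m(\delta)$ |
|---|---|---|
| Gaussian, rational quadratic, Matérn with $\nu>2$ | $h^2$ | $\delta^{-n/2}$ |
| Matérn with $\nu=2$ | $h^2\sqrt{\log(1/h)}$ | $\delta^{-n/2}\log^{n/4}(1/\delta)$ |
| Matérn with $1/2<\nu<2$ | $h^\nu$ | $\delta^{-n/\nu}$ |

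*Proof.* By (13) in Appendix C, $\tau(h)^2$ has the order of $\int\min\{1,h^4|\eta|^4\}\,\mu(d\eta)$, where $\mu$ is the spectral measure of $\mathsf k$. For the kernels in the first row, $\mu$ has a finite fourth moment. For Matérn kernels, $\mu$ has a density proportional to $(\mathrm{const}+|\eta|^2)^{-\nu-n/2}$. Integration in polar coordinates gives the middle column. The margins in Theorems 1 and 2 are constant multiples of $\tau(h)$, so the claims follow from these theorems, Lemma 3 and (7). ∎

## 6 Illustrative examples

In this section, two examples show that Theorem 1 covers cases that [1] does not. In both, $n=1$, $\mathsf k\equiv1$ and $B=1$, so $d^*$ is a constant in $[-1,1]$. The initial state is $\bar x=0$.

**Example 1 (no initial safety controller can be derived from the prior).** Let $\sigma=0.1$, $\mathcal U=[-2,2]$ and $f(x,u)=\psi(x)+u$. Here $\psi=10$ on $(-\infty,1]$, $\psi=20$ on $[6,\infty)$, and $\psi$ is affine in between. Let

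$$\mathcal X=[-1,1]\cup[8,12]\cup[19.7,20.3].$$

The inputs $u_0=0$ and $u_t=10-x_1$ for $t\ge1$ give $x_{t+1}=20+v_t-v_0$ for $t\ge1$. They enforce safety with margin $1/30$. Hence Algorithm 1 is safe from time zero whenever $\delta\le1/30$.

No state feedback is safe for all $d^*$. Indeed, for each $d^*\in\{-1,-\frac13,\frac13,1\}$, the possible values of $x_2$ include an interval of length $0.2$, which must lie in $[19.7,20.3]$. Two of these four intervals meet. At a common point, the same input and zero noise give two successors in $[17,23]$ that differ by at least $2/3$. One of them is unsafe. Thus Assumption 3 can be met only with additional knowledge of $d^*$.

**Example 2 (no single learned model suffices).** Let $\sigma=1$, $\mathcal U=\{0\}$, $f(x,0)=-x/2$ and $\mathcal X=[-3.5,3.5]$. Under noise bounded by $1+\delta$,

$$|x_t|\le|d^*|\,\Big|\sum_{j<t}(-1/2)^j\Big|+2(1+\delta)\le3+2\delta.$$

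Hence Algorithm 1 certifies safety at time zero whenever $\delta\le1/6$.

If $d^*=0$ and $v_t\equiv0$, the data never exclude any $d\in\mathcal F$. The set computed in [1] depends on $d^*$ only through the data, and by [1, Lemma 4] it is invariant for every consistent $d$. It is therefore invariant under $x\mapsto-x/2+[-2,2]$. A nonempty bounded set with this property has a diameter $\Delta$ with $\Delta\ge\Delta/2+4$, so $\Delta\ge8$. Since $\mathcal X$ has diameter 7, the computed set is empty for every amount of data and every discretization.

## 7 Conclusions and future works

We have shown that safe learning of symbolic models under bounded adversarial noise can be made complete, up to an arbitrarily small margin, relative to all causal controllers. Under Assumption 4, the construction has the optimal worst-case order of memory and of revisions, in the sense of Theorem 2.

The summary is cheap to update, but our bound on the number of game positions is $2^{O(h^{-n})}$, and we make no claim of efficient synthesis. The memory lower bounds do not cover $n=1$, randomized controllers, or safety controllers that need not be permissive. It would also be useful to determine how the bounds change when $\sigma$ tends to zero together with $\delta$.

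## Appendix A. Proof of Lemma 1

Let $\tilde g(x')=\int g(x'-hy)\varphi(y)\,dy$, and write $\Delta_y(x')=g(x'+hy)-2g(x')+g(x'-hy)$. Both $\varphi$ and $\nabla^2\varphi$ are even, and $\int\nabla^2\varphi=0$. Hence

$$\tilde g-g=\frac12\int\Delta_y\,\varphi(y)\,dy,\qquad\nabla^2\tilde g=\frac1{2h^2}\int\Delta_y\,\nabla^2\varphi(y)\,dy.$$

On $Q_1$ we therefore have $|\tilde g|\le A$, $|\tilde g-g|\le\tau/2$ and $\|\nabla^2\tilde g\|_{\rm op}\le\kappa$.

For a unit vector $e$, Taylor's formula at $x\in Q_0$ gives $|\tilde g(x+e)-\tilde g(x-e)-2\nabla\tilde g(x)\cdot e|\le\kappa$. Since $\kappa\ge2A$, it follows that $|\nabla\tilde g(x)|\le A+\kappa/2\le\kappa$.

Put $z^*=x+\nabla\tilde g(x)/(2\kappa)$, and let $z$ be a nearest point of $h\mathbb Z^n$ to $z^*$. Then $\|z-x\|\le1/2+h/2\le1$, so $z\in Z$. The function $F(x')=\tilde g(x')+\kappa|x'-z|^2$ satisfies $\nabla^2F\succeq\kappa I$ on $Q_1$, and

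$$|\nabla F(x)|=2\kappa|z^*-z|\le\kappa h\sqrt n.$$

By strong convexity, $F(x')\ge F(x)-|\nabla F(x)|^2/(2\kappa)\ge F(x)-n\tau/2$ for all $x'\in Q_1$. Replacing $\tilde g$ by $g$ at both points costs at most $\tau$. ∎

## Appendix B. Proof of Lemma 3

Every sample satisfies $sy^{(i)}+\sigma+\tau\ge-A$, so $-A\le M_{i,s}\le A$. Each entry of a summary is thus an integer in $[-A/\tau,A/\tau+1)$, and updates can only decrease it. There are $2n|Z|$ entries, which gives the bound $K$. Its order follows from $|Z|=O(h^{-n})$ and $\tau\le4c_nA$.

To count summaries, fix $i$, $s$ and a line of $Z$ parallel to $\mathbf e$. Denote its consecutive points by $z_0,\dots,z_L$, where $L\le2(\rho+1)/h$. Let $b_j=m_{i,s,z_j}$ and $\Delta_j=b_{j+1}-b_j$.

Each paraboloid in (5) changes by at most $\kappa h(4\rho+2)$ between consecutive points. The same holds for the minimum $M_{i,s}$, so

$$|\Delta_j|\le(4\rho+2)/h+1.$$

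Moreover, $M_{i,s}(z)-\kappa|z|^2$ is a minimum of concave functions and is therefore concave. The second differences of $M_{i,s}/\tau$ along the line are thus at most $2\kappa h^2/\tau=2$. Rounding increases them by less than 2, so $\Delta_{j+1}-\Delta_j\le3$.

It follows that $(\Delta_j-3j)_{j<L}$ is a nonincreasing sequence in a fixed set of $I=O(\rho/h)$ integers. There are at most $\binom{L+I-1}{L}\le2^{L+I}$ such sequences. The entry $b_0$ takes at most $2A/\tau+2\le h^{-2}+2$ values. Hence there are $2^{O(\rho/h)}$ possibilities for each line. A summary is determined by its restrictions to $2n(L+1)^{n-1}$ lines, which proves $\log|\mathcal M|\le C_1h^{-n}$. ∎

## Appendix C. Proof of Lemma 4

By Bochner's theorem, $\mathsf k(x,x')=\int\cos(\eta\cdot(x-x'))\,\mu(d\eta)$ for a probability measure $\mu$. Since $\mathsf k$ is radial and nonconstant, $\mu$ is rotation invariant and is not concentrated at the origin.

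Let $\chi(r)$ be the average of $\cos(r\theta^{(1)})$ over $\theta$ in the unit sphere. For $n\ge2$, the coordinate $\theta^{(1)}$ has a density. Thus $|\chi(r)|<1$ for $r>0$, and $\chi(r)\to0$ as $r\to\infty$. Also $\chi(r)=1-r^2/(2n)+O(r^4)$ near zero. By continuity, there is $b>0$ such that

$$1-|\chi(r)|\ge b\min\{1,r^2\}\qquad(r\ge0).\tag{12}$$

Put $w(\eta)=\min\{1,h^2|\eta|^2\}$ and $N_h=\|w\|_{L^2(\mu)}$. Then $N_h\ge h^2N_1>0$. By (1),

$$\omega_2(h)=B\sup_{|e|\le h}\|2-2\cos(\eta\cdot e)\|_{L^2(\mu)}\le4BN_h.$$

Averaging the squared norm over $|e|=h$, and using Jensen's inequality and (12), gives $\omega_2(h)\ge2bBN_h$. By (3), there are therefore constants $c_2,C_2>0$ with

$$c_2N_h\le\tau(h)\le C_2N_h\qquad(0<h\le1).\tag{13}$$

Translations preserve $\|\cdot\|_{\mathsf k}$, so we may take $x^\circ=0$. Define

$$q(x)=\frac1{N_h}\int w(\eta)\cos(\eta\cdot x)\,\mu(d\eta)=\frac1{N_h}\int w(\eta)\,\chi(|\eta||x|)\,\mu(d\eta).$$

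The feature map $\Phi(x)=(\cos(\eta\cdot x),\sin(\eta\cdot x))\in L^2(\mu)^2$ shows that $\|q\|_{\mathsf k}\le1$. In particular, $0\le q(0)\le1$. For $|x|\ge h$, (12) gives

$$q(0)-|q(x)|\ge\frac1{N_h}\int w\,\big(1-|\chi(|\eta||x|)|\big)\,d\mu\ge bN_h.$$

Finally, let $\vartheta=\frac12\min\{\sigma,B-\sigma\}$ and

$$g(x)=\big(a-\vartheta q(0)\big)\,\mathsf k(x,0)+\vartheta q(x).$$

Both coefficients are nonnegative. Hence $\|g\|_{\mathsf k}\le a+\vartheta\le B$ and $g(0)=a$. Since $|\mathsf k|\le1$, we have $|g(x)|\le a-\vartheta bN_h$ for $|x|\ge h$. By (13), the lemma holds with $c_0=\vartheta b/C_2$. ∎
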